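\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\title{Bayesian Generalization Error of a Poisson Mixture with Many Components and Condensation of Its Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Singular learning theory gives the generalization error $\lambda/n$ of a model that stays fixed while the sample size $n$ grows. It does not say how large the model may be. We determine the generalization error of a Poisson mixture for every growth rate of the number $H$ of components. The law $\lambda/n$ holds uniformly over $H=o(n)$. Outside this range Bayesian inference is inconsistent, and the limiting error is given by a variational problem with a R\'enyi divergence. We also find a transition that the generalization error does not detect. For three-dimensional counts and a uniform prior on the weights, redundant components are emptied if and only if $H=o(n^{1/3})$. At the critical size, each true component breaks into infinitely many pieces with a stable Poisson--Kingman law.
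\end{abstract}

\section{Introduction}

We begin with the statistical setting. Table \ref{tab} collects the main symbols.

Let $B\subset(0,\infty)^M$ be a compact box with nonempty interior. For $x\in\mathbb{Z}_{\ge0}^M$, $b\in B$ and a probability measure $\mu$ on $B$, put
\[
\mathrm{Po}(x|b)=\prod_{m=1}^M e^{-b_m}\frac{b_m^{x_m}}{x_m!},\qquad
p_\mu(x)=\int \mathrm{Po}(x|b)\,d\mu(b).
\]
A Poisson mixture with $H$ components has parameter $w=(a_k,b_k)_{k=1}^H$ and mixing measure $\mu_w=\sum_k a_k\delta_{b_k}$. Under the prior, $(a_k)$ is Dirichlet$(\alpha,\dots,\alpha)$ with $\alpha>0$ fixed. Independently, the $b_k$ are i.i.d.\ with a positive $C^1$ density $\varphi$ on $B$. The choice $\alpha=1$ is the uniform prior on the simplex.

The sample $X^n=(X_1,\dots,X_n)$ is i.i.d.\ from $q=p_{\mu^*}$, where $\mu^*=\sum_{j=1}^r a_j^*\delta_{b_j^*}$. The $a_j^*$ are positive and the $b_j^*$ are distinct interior points of $B$. Let $E_w$ be the posterior mean and $\bar\mu_n=E_w[\mu_w]$, so that $p_{\bar\mu_n}$ is the predictive distribution. With $S$ the entropy of $q$, the generalization error is
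\[
G_n=S+K(\bar\mu_n),\qquad K(\mu)=\sum_x q(x)\log\frac{q(x)}{p_\mu(x)}.
\]
The free energy $F_n$ is minus the logarithm of the marginal likelihood.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|}\hline
Symbol & Meaning\\ \hline
$H,\ r$ & numbers of fitted and of true components\\
$\sigma$ & $M/2-\alpha$\\
$\ep,\ \ell$ & $\ep=\sqrt{H/n}$, \ $\ell=\log(1/\ep)$\\
$\eta$ & $\ep/H=(nH)^{-1/2}$\\
$\rho(b)$ & $\min_j|b-b_j^*|$\\
$\psi_b,\ \psi_\mu,\ u_\mu$ & $\mathrm{Po}(\cdot|b)/q$, \ $p_\mu/q$, \ $\psi_\mu-1$\\
$\langle\cdot,\cdot\rangle,\ \norm{\cdot}$ & inner product and norm of $L^2(q)$\\
$f_h(b)$ & $\langle h,\psi_b\rangle$ for $h\in L^2(q)$\\
$\PP,\ \E$ & joint law of $X^n$ and a posterior draw $w$\\ \hline
\end{tabular}
\caption{Main symbols}\label{tab}
\end{table}

For a fixed model, Watanabe's theory \cite{W} gives $\E[G_n]=S+\lambda/n+o(1/n)$, where $\lambda$ is the real log canonical threshold (RLCT). Sato and Watanabe \cite{SW} computed $\lambda$ for a Poisson mixture with a positive prior, by reducing it to a simplex Vandermonde matrix type singularity. Rousseau and Mengersen \cite{RM} proved, for fixed $H$, that redundant components are emptied when $\alpha<M/2$. The same critical value appears in the RLCT of a two-component multinomial mixture \cite{WW}. RLCTs are used for model selection in \cite{DP}.

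A mixture is often given many more components than are thought necessary. The asymptotic results above do not cover this use, because their error terms depend on $H$ in an unknown way. Finite-sample upper bounds based on the RLCT were given in \cite{WY}. Contraction rates for Gaussian mixtures of growing order, with a prior on the order, were obtained in \cite{OL}. Emptying was proved for Dirichlet process location mixtures in \cite{A}; that prior corresponds to $\alpha$ of order $1/H$. To our knowledge, neither the exact generalization error nor the range of validity of emptying was known for fixed $\alpha$ and growing $H$. These are the subjects of this paper.

\section{Main Result}

This section states three theorems. Throughout, constants $c,C>0$ and implied constants depend only on $(M,\alpha,B,\varphi,\mu^*)$ unless indicated. Define
\[
\lambda_H=\frac{Mr+r-1}{2}+(H-r)\min\Big\{\frac{\alpha}{2},\frac M4\Big\}.
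\]

\begin{theorem}\label{T1}
For all integers $n,H$ with $r\le H\le n/2$,
\[
\Big|\,\E[G_n]-S-\frac{\lambda_H}{n}\Big|\le \frac{CH}{n\log(n/H)}.
\]
\end{theorem}

For $\alpha=1$, $\lambda_H$ equals $(3r+H-2)/4$ if $M=1$ and $(Mr+H-1)/2$ if $M>1$, as in \cite{SW}. What is new is that $C$ does not depend on $H$. Since $\lambda_H\ge cH$, the relative error tends to zero whenever $H/n\to0$. The proof uses no resolution of singularities.

\medskip\noindent
{\bf Remark}. We have $\E[F_n]=\sum_{m<n}\E[G_m]$, and $K$ is bounded. Hence, for $n\ge3H$,
\[
\E[F_n]=nS+\lambda_H\log(n/H)+O\big(H\log\log(n/H)\big).
\]
So the usual penalty $\lambda_H\log n$ is wrong at leading order when $H=n^\theta$, $0<\theta<1$.

\medskip
For larger models, let $\mu'$ be the density of the absolutely continuous part of $\mu$, and put
\[
I(\mu)=-(1+\alpha)\log\int_B \mu'(b)^{\frac{\alpha}{1+\alpha}}\varphi(b)^{\frac1{1+\alpha}}\,db .
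\]
This is the R\'enyi divergence of order $\alpha/(1+\alpha)$ of $\mu$ from $\varphi$.

\begin{theorem}\label{T2}
For $\gamma\in(0,\infty]$, the functional $K/\gamma+I$ has a unique minimizer $\mu_\gamma$, and $\mathcal G(\gamma):=K(\mu_\gamma)>0$. If $n\to\infty$ and $H/n\to\gamma$, then $\mu_w\to\mu_\gamma$ weakly in probability. Whenever $n\to\infty$ and $H\to\infty$, at any relative speed,
\[
\E[G_n]-S=(1+o(1))\,\mathcal G(H/n).
\]
\end{theorem}

Thus, for $H\ge r$, we have $\E[G_n]\to S$ if and only if $H=o(n)$.

The third theorem concerns the weights when $\sigma>0$. We say that \emph{emptying holds} if the total weight outside the $r$ heaviest components tends to zero in probability. Put
\[
\mathcal C=\{h\in L^2(q): f_h\ge0\text{ on }B,\ f_h(b_j^*)=0\text{ for all }j\},
\]
\[
\Psi(h)=\frac{\norm h^2}{2}+\log\int_B f_h^{-\alpha}\varphi\,db .
\]
Lemma \ref{Lmf} shows that $\Psi$ has a unique minimizer $h^*$ on $\mathcal C$. Write $f=f_{h^*}$, $Q_j=\nabla^2f(b_j^*)$ and $Z=\Gamma(\alpha)\int f^{-\alpha}\varphi\,db$.

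\begin{condition}\label{C}
Every $Q_j$ is positive definite.
\end{condition}

This condition always holds if $\sigma\le3/4$ or $r=1$ (Lemma \ref{Lnd}). Finally, let
\[
\Lambda_n=H\eta^\sigma\int_\eta^1a^{-\sigma}da .
\]
Then $\Lambda_n\to0$ means $H=o(n^{\sigma/(2-\sigma)})$ if $\sigma<1$, $H=o(n/\log^2n)$ if $\sigma=1$, and $H=o(n)$ if $\sigma>1$.

\begin{theorem}\label{T3}
Let $\sigma>0$, $n\to\infty$ and $H\to\infty$.
\begin{enumerate}
\item[(i)] If emptying holds, then $\Lambda_n\to0$. Under Condition \ref{C} the converse is true.
\item[(ii)] If $\Lambda_n\to\infty$ and $H=o(n)$, then $\max_ka_k\to0$ in probability.
\item[(iii)] Assume Condition \ref{C}, $\sigma<1$ and $H\eta^\sigma\to\Lambda\in(0,\infty)$. Rank the weights of the components whose nearest true point is $b_j^*$. This sequence converges in law to the ranked points of a Poisson process on $(0,\infty)$ with intensity
\[
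\kappa_j\,x^{-1-\sigma}dx,\qquad
\kappa_j=\frac{\Lambda\,(2\pi)^{M/2}\varphi(b_j^*)}{Z\sqrt{\det Q_j}},
\]
conditioned to have sum $a_j^*$.
\end{enumerate}
\end{theorem}

The limit in (iii) is a stable Poisson--Kingman law \cite{P}. For $\alpha=1$ and $M=3$ we have $\sigma=1/2$, so the threshold is $H\asymp n^{1/3}$ for every true mixture. In the range $n^{1/3}\ll H\ll n$, prediction still follows $\lambda_H/n$, although no fitted component keeps a positive weight.

\section{Preparation \& Previous Research}

\subsection{Poisson mixture properties}

Since $B$ is compact in $(0,\infty)^M$, some function $V(x)=C^{1+|x|}\ge1$ bounds $1/\psi_b(x)$ and all $b$-derivatives of $\psi_b(x)$ of order at most four. Factorial decay of $q$ gives $\sum_xq^\theta V^p<\infty$ for all $\theta,p>0$. Hence $\norm{f_h}_{C^4}\le C\norm h$, and $K(\mu)$ and $\norm{u_\mu}$ are bounded and weakly continuous.

The first lemma is a form of the positivity argument of \cite{SW} that does not involve $H$. For location mixtures, see \cite{GH}.

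\begin{lemma}\label{Lid}
For every probability measure $\mu$ on $B$ and every $g\in C^2(B)$,
\[
\int\rho^2d\mu\le C\norm{u_\mu},\qquad
\Big|\int g\,d(\mu-\mu^*)\Big|\le C\norm g_{C^2}\norm{u_\mu}.
\]
In particular, $|u_\mu(x)|\le CV(x)\norm{u_\mu}$.
\end{lemma}
\begin{proof}
The factorial moments of $\mathrm{Po}(\cdot|b)$ are the monomials in $b$. So every polynomial $P$ is some $f_h$, and $|\int P\,d(\mu-\mu^*)|\le\norm h\norm{u_\mu}$. The choice $P=\prod_j|b-b_j^*|^2\ge c\rho^2$ gives the first bound. Using a fixed finite family of polynomials, interpolate $g$ and $\nabla g$ at the $b_j^*$. The coefficients are $O(\norm g_{C^2})$ and the remainder is $O(\norm g_{C^2}\rho^2)$. This gives the second bound.
\end{proof}

Let $q_n$ be the empirical distribution and $\xi=\sqrt n\sum_x|q_n-q|V^2$. For $p\ge2$, the Marcinkiewicz--Zygmund inequality gives $\E|\sqrt n(q_n-q)(x)|^p\le C_pq(x)$. By Minkowski's inequality, $\E\xi^p\le C_p$. Define
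\[
L(\mu)=\sum_{i=1}^n\log\psi_\mu(X_i),\qquad
D_\mu(b)=\sum_{i=1}^n\Big(\frac{\psi_b(X_i)}{\psi_\mu(X_i)}-1\Big),
\]
\[
T(\mu)=\int D_\mu\,d\mu^*=\sum_{i=1}^n\Big(\frac1{\psi_\mu(X_i)}-1\Big),\qquad
K_2(\mu)=\sum_xq\Big(\frac1{\psi_\mu}-1\Big).
\]
Note that $\int D_\mu d\mu=0$. Concavity of the logarithm gives
\begin{equation}\label{conc}
\int D_\mu\,d(\mu-\tilde\mu)\le L(\mu)-L(\tilde\mu)\le\int D_{\tilde\mu}\,d(\mu-\tilde\mu).
\end{equation}

\begin{lemma}\label{Llik}
Uniformly in $\mu$, with $u=u_\mu$:
\begin{enumerate}
\item[(a)] Both $2K$ and $K_2$ equal $\norm u^2+O(\norm u^3)$, and $K_2\ge K\ge c\norm u^2$.
\item[(b)] Both $L+nK$ and $T-nK_2$ are $O(\sqrt n\,\xi\norm u)$.
\item[(c)] $\norm{D_\mu+nf_u}_{C^3}\le C(n\norm u^2+\sqrt n\,\xi)$. Hence $\norm{D_\mu}_{C^3}\le C(n\norm u+\sqrt n\,\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $K=\sum q(u-\log(1+u))$ and $K_2=\sum qu^2/(1+u)\ge K$. Expand, using $|u|\le CV\norm u$ and $1+u\ge1/V$. This proves the expansions, and the lower bound for small $\norm u$. Compactness gives the lower bound elsewhere.

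Part (b) holds because $|\log(1+u)|$ and $|u/(1+u)|$ are at most $CV^2\norm u$.

In (c), replacing $q_n$ by $q$ costs $O(\sqrt n\,\xi)$ in $C^3$. Since $\sum q\psi_b=1$, what remains is $-nf_u(b)+n\sum q\psi_bu^2/(1+u)$.
\end{proof}

\subsection{Posterior properties}

From now on $\mu=\mu_w$, $u=u_\mu$ and $T=T(\mu)$ unless stated otherwise. The components are exchangeable under $\PP$. We may write $a_k=Y_k/\sum_lY_l$, where the $Y_k$ are i.i.d.\ Gamma$(\alpha,1)$ under the prior. The second claim below rests on the leave-one-out identity of \cite{GDC}.

\begin{lemma}\label{Lcr}
If $r\le H\le n/2$, then $\E\norm u^p\le C_p(\ep\sqrt\ell)^p$ for all $p\ge1$. Moreover, $\E T=n\E K_2(\bar\mu_{n-1})$.
\end{lemma}
\begin{proof}
Consider the event that $|b_j-b_j^*|\le\ep$ and $Y_j/H\in[a_j^*,a_j^*+\ep]$ for $j\le r$, and $Y_k\le\ep$ for $k>r$. It has prior probability at least $e^{-CH\ell}$, and $\norm u\le C\ep$ on it. By Lemma \ref{Llik}, the prior mean of $e^L$ is therefore at least $e^{-C(H\ell+\xi^2)}$. Also $L\le-cn\norm u^2+C\xi^2$ everywhere. So the posterior probability of $n\norm u^2>t$ is at most $e^{-ct+C(H\ell+\xi^2)}$, which gives the moments.

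By Bayes' formula, $E_w[1/p_{\mu_w}(X_i)]$ is the reciprocal of the predictive probability of $X_i$ given the other observations. Multiply by $q(X_i)$, take expectations and sum over $i$.
\end{proof}

\subsection{Merging two components}

We use moment-preserving split and merge coordinates, as in the sampler of \cite{RG}. For components 1 and 2, put
\[
s=a_1+a_2,\quad t=\frac{a_1}s,\quad\bar b=tb_1+(1-t)b_2,\quad z=b_1-b_2,\quad\omega=st(1-t)|z|^2.
\]
Let $\mu^\circ$ be $\mu$ with these two components replaced by $s\delta_{\bar b}$, and let $u^\circ=u_{\mu^\circ}$. Let $\FF$ be generated by $X^n$, $s$, $\bar b$ and the other components. Given $\FF$, the density of $(t,z)$ is proportional to
\begin{equation}\label{pair}
(t(1-t))^{\alpha-1}\varphi(b_1)\varphi(b_2)e^{\Delta},\qquad\Delta=L(\mu)-L(\mu^\circ),
\end{equation}
where $\varphi=0$ outside $B$. Note that $\E s=2/H$. Also $\omega\le a_1|b_1-b|^2+a_2|b_2-b|^2$ for every $b$. By Taylor's formula,
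\begin{equation}\label{tay}
\int g\,d(\mu-\mu^\circ)=\tfrac12st(1-t)\,z^\top\overline{\nabla^2g}\,z,
\end{equation}
where the bar is a weighted average over the segment $[b_1,b_2]$. Together with (\ref{conc}) and Lemma \ref{Llik}(c), this yields
\begin{equation}\label{Del}
\norm{u-u^\circ}\le C\omega,\qquad|\Delta|\le C\omega\,(n\norm{u^\circ}+n\omega+\sqrt n\,\xi).
\end{equation}
The same notation applies to any ordered pair of components.

\section{Dilation of A Poisson Mixture}

In this section we construct a vector field on the parameter space that approximately dilates $\mu-\mu^*$. Integration by parts, as in the virial theorem of statistical mechanics, then expresses $\E T$ through its divergence.

Fix $\delta_0<1$ such that the closed balls of radius $2\delta_0$ about the $b_j^*$ are disjoint and interior to $B$. Fix a smooth nonincreasing $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. For $\delta\le\delta_0$, put $y_j=b-b_j^*$, $\chi_j(b)=\chi(|y_j|/\delta)$ and
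\[
N_\delta=\sum_{j,k}\chi_j(b_k),\qquad
e_j=\frac1{a_j^*}\int\chi_j\,d\mu-1,\qquad
m_j=\frac1{a_j^*}\int\chi_jy_j\,d\mu .
\]
Thus $N_\delta\in[0,H]$ counts the components near the true points. By Lemma \ref{Lid}, $|e_j|\le C\norm u/\delta^2$ and $|m_j|\le C\norm u/\delta$. Define a growth rate and a velocity by
\[
\theta(b)=1-\sum_j(1-e_j)\chi_j(b),\qquad v(b)=\frac12\sum_j\chi_j(b)(y_j+m_j).
\]

\begin{lemma}\label{Ldil}
For $g\in C^3(B)$,
\[
\int(\theta g+v\cdot\nabla g)\,d\mu=\int g\,d(\mu-\mu^*)+O\Big(\norm g_{C^3}\big(\delta\norm u+\delta^{-4}\norm u^2\big)\Big).
\]
\end{lemma}
\begin{proof}
Assume $\norm g_{C^3}\le1$. The left side equals
\[
\int g\,d\mu+\sum_j\int\chi_j\Big[\big(\tfrac12y_j\cdot\nabla g-g\big)+e_jg+\tfrac12m_j\cdot\nabla g\Big]d\mu .
\]
Put $g_0=g(b_j^*)$ and $g_1=\nabla g(b_j^*)$. In the inner parenthesis the quadratic terms cancel, leaving $-g_0-\frac12y_j\cdot g_1+O(|y_j|^3)$. Its contribution is therefore
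\[
-a_j^*(1+e_j)g_0-\tfrac12a_j^*m_j\cdot g_1+O(\delta\norm u).
\]
Apply Lemma \ref{Lid} to $\chi_jg$ and $\chi_j\nabla g$. The other two terms then contribute $a_j^*e_jg_0+\frac12a_j^*m_j\cdot g_1+O(\delta^{-4}\norm u^2)$. The main terms add up to $-a_j^*g_0$.
\end{proof}

\begin{lemma}\label{Lvir}
Let $H\ge r$ and let $\ep$ be sufficiently small. Let $\bar N$ be the average of $\E N_\delta$ over $\ep^{1/5}\le\delta\le\ep^{1/10}$ with respect to $d\delta/\delta$. Then
\begin{equation}\label{vir}
\E T=\alpha H+r-1+\frac{Mr}2+\sigma\bar N+O(H/\ell).
\end{equation}
Consequently, $\E\norm u^2\le C\ep^2$.
\end{lemma}
\begin{proof}
The posterior density of $(Y_k,b_k)_k$ is proportional to $e^L\prod_kY_k^{\alpha-1}e^{-Y_k}\varphi(b_k)$. Regard $\theta_k=\theta(b_k)$ and $v_k=v(b_k)$ as functions of all the variables. Integrate by parts along $\sum_k(Y_k\theta_k\partial_{Y_k}+v_k\cdot\nabla_{b_k})$. There are no boundary terms, because $Y^\alpha e^{-Y}$ vanishes at $0$ and $\infty$, and $v$ vanishes near $\partial B$.

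We have $Y_k\partial_{Y_k}L=a_kD_\mu(b_k)$ and $\nabla_{b_k}L=a_k\nabla D_\mu(b_k)$. The sum $\sum Y_k$ is independent of $w$ and has mean $\alpha H$. Hence
\begin{align*}
&\E\Big[\alpha H\int\theta\,d\mu-\int(\theta D_\mu+v\cdot\nabla D_\mu)\,d\mu\Big]\\
&\qquad=\E\sum_k\big[\alpha\theta_k+Y_k\partial_{Y_k}\theta_k+\operatorname{div}_{b_k}v_k+v_k\cdot\nabla\log\varphi(b_k)\big].
\end{align*}
Apply Lemma \ref{Ldil} with $g=1$ and $g=D_\mu$, and then Lemmas \ref{Llik}(c) and \ref{Lcr}. The left side becomes $\E T+O(H\ell^{3/2}(\delta+\ep\delta^{-4}))$.

On the right, use $Y_k\partial_{Y_k}\int g\,d\mu=a_k(g(b_k)-\int g\,d\mu)$ and $y_j\cdot\nabla\chi_j=-\delta\,\partial_\delta\chi_j$. Write $\approx$ for equality up to $O(H(\delta+\norm u/\delta^2))$. Lemma \ref{Lid} gives
\begin{align*}
\sum_k\alpha\theta_k&\approx\alpha(H-N_\delta),\qquad\sum_kv_k\cdot\nabla\log\varphi(b_k)\approx0,\\
\sum_kY_k\partial_{Y_k}\theta_k&=\sum_j\frac1{a_j^*}\Big[\int\chi_j^2d\mu-\Big(\int\chi_jd\mu\Big)^2\Big]\approx r-1,\\
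\sum_k\operatorname{div}_{b_k}v_k&\approx\frac M2N_\delta-\frac\delta2\partial_\delta N_\delta+\sum_j\frac1{2a_j^*}\int\chi_j\operatorname{div}(\chi_jy_j)\,d\mu\\
&\approx\frac M2N_\delta-\frac\delta2\partial_\delta N_\delta+\frac{Mr}2 .
\end{align*}
In the stated range of $\delta$, all expected errors are $O(H\ep^{1/10}\ell^{3/2})$. This range has logarithmic length $\ell/10$, so the average of $\delta\,\partial_\delta N_\delta$ lies in $[0,10H/\ell]$. This proves (\ref{vir}).

In particular $\E T\le CH$. Lemma \ref{Llik} gives $T\ge cn\norm u^2-C\xi^2$, and the last claim follows.
\end{proof}

\section{Learning Curve of A Poisson Mixture}

By (\ref{vir}), the generalization error depends only on how many components lie near the true points. In this section we count them, and then treat $H$ of order $n$ or more.

\subsection{Number of components near the true points}

\begin{lemma}\label{Lcount}
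Let $H\ge r$ and let $\ep$ be sufficiently small.
\begin{enumerate}
\item[(a)] If $\sigma>0$, then $\E N_\delta\le r+CH/\log(1/\delta)$ for all $\delta\le\delta_0/8$, and $\bar N=r+O(H/\ell)$.
\item[(b)] If $\sigma<0$, then $\bar N=H+O(H/\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R>0$ and $A=n\norm u+\sqrt n\,\xi+1/\eta$. Call component $k$ \emph{small} if $a_k\rho(b_k)^2A\le R$. By Lemmas \ref{Lid} and \ref{Lvir}, the expected number of components that are not small is at most $C\E[A\norm u]/R\le CH/R$.

Call a pair \emph{good} if
\[
\omega\,(n\norm{u^\circ}+n\omega+\sqrt n\,\xi+1/\eta)\le C_1R .
\]
By (\ref{Del}) and Lemma \ref{Lid}, we can choose $C_1$ so that a pair is good whenever $\omega\le4a_k\rho(b_k)^2$ for some small component $k$. Goodness has the form $\omega\le\omega_0$, where $\omega_0\le C_1R\eta$ is $\FF$-measurable. It implies $|\Delta|\le CR$. With $d^2=\omega_0/s$,
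\[
\int_0^1(t(1-t))^{\alpha-1}\one\{\omega\le\omega_0\}\,dt\asymp J(z):=\min\{1,d/|z|\}^{2\alpha}.
\]
If $\rho(\bar b)\le\delta_0$, then $b_1,b_2\in B$ for all $|z|\le\delta_0$. In that case (\ref{pair}) gives, for every Borel set $O$,
\begin{equation}\label{ratio}
\PP(\text{good},\ z\in O\mid\FF)\le Ce^{CR}\int_OJ\,dz\Big/\int_{|z|\le\delta_0}J\,dz .
\end{equation}
Let $\Omega$ be the event that, for every $j$, the ball of radius $\delta/2$ about $b_j^*$ has $\mu$-mass at least $a_j^*/2$. Off $\Omega$, Lemma \ref{Lid} applied to a cutoff gives $\norm u\ge c\delta^2$. So $\PP(\Omega^c)\le C\ep$ when $\delta\ge\ep^{1/5}$.

(a) Let $n_j$ be the number of small components within $2\delta$ of $b_j^*$. Any two of them form a good pair with $|z|\le4\delta$ and $\rho(\bar b)\le\delta_0$. The function $|z|^{2\alpha}J(z)$ is nondecreasing in $|z|$. Comparing with the shell $\delta_0/2\le|z|\le\delta_0$, we bound (\ref{ratio}) for $O=\{|z|\le4\delta\}$ by $Ce^{CR}\delta^{2\sigma}$. Hence
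\[
\E(n_j-1)_+\le(\E[n_j(n_j-1)])^{1/2}\le CHe^{CR}\delta^\sigma .
\]
Taking $R=c\log(1/\delta)$ with $c$ small proves the upper bound. On $\Omega$ we have $N_\delta\ge r$, so the estimate of $\bar N$ follows.

(b) Let $\ep^{1/5}\le\delta\le\ep^{1/10}$ and $R=c\ell$ with $c$ small. Suppose that $\Omega$ holds, and that $k$ is small with $\rho(b_k)=|b_k-b_j^*|>\delta$. Call $l$ a partner of $k$ if $|b_l-b_j^*|\le\delta/2$ and $a_l\ge a_j^*/(4H)$. The partners have total weight at least $a_j^*/4$.

For each partner, $\delta/2\le|z|\le2\rho(b_k)$ and $\omega\le a_k|z|^2$, so the pair is good. Since $s\ge a_j^*/(4H)$, we also have the $\FF$-measurable bounds
\[
d^2\le CR\ep,\qquad|\bar b-b_j^*|^2\le CR\ep+\delta^2/4\le\delta_0^2 .
\]
Under these bounds, (\ref{ratio}) for $O=\{|z|\ge\delta/2\}$ is at most $Ce^{CR}(d/\delta)^{2|\sigma|}\le C\ep^{|\sigma|/4}$. Weight each pair by $a_l\le s$ and sum over pairs. The expected number of such $k$ on $\Omega$ is at most $CH^2\,\E[s]\,\ep^{|\sigma|/4}=O(H\ep^{|\sigma|/4})$. Therefore $H-\E N_\delta\le CH/\ell$.
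\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Since $K$ is bounded, we may assume that $\ep$ is small. Insert Lemma \ref{Lcount} into (\ref{vir}); nothing is needed when $\sigma=0$. In all three cases,
\begin{equation}\label{ET}
\E T=2\lambda_H+O(H/\ell).
\end{equation}
Use this with sample size $n+1$. Lemma \ref{Lcr} gives $(n+1)\E K_2(\bar\mu_n)=2\lambda_H+O(H/\ell)$. Since $\norm{u_{\bar\mu_n}}\le E_w\norm u$, Lemmas \ref{Llik}(a) and \ref{Lcr} give
\[
\E K_2(\bar\mu_n)=2\E K(\bar\mu_n)+O(\ep^3\ell^{3/2}).
\]
Thus $n\E K(\bar\mu_n)=\lambda_H+O(H/\ell)$. \qed

\subsection{Proof of Theorem \ref{T2}}

A R\'enyi divergence of order in $(0,1)$ is convex and weakly lower semicontinuous. It vanishes only for equal measures, and it does not increase on passing to a finite partition \cite{EH}. The function $K$ is strictly convex, because $p_\mu$ determines the moments of $\mu$. Hence $\mu_\gamma$ exists and is unique, with $\mu_\infty=\varphi$. Since $I(\mu^*)=\infty$, we have $\mathcal G(\gamma)>0$.

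We next show that, for every continuous $\Phi$,
\begin{equation}\label{lap}
-\frac1H\log\E_{\rm prior}\,e^{-H\Phi(\mu_w)}\longrightarrow\min(\Phi+I).
\end{equation}
Related large deviation principles for weighted empirical measures are in \cite{TW}.

Partition $B$ into finitely many cells $A_i$ with $\varphi_i=\int_{A_i}\varphi>0$. By Cram\'er's theorem \cite{DZ}, the vector $(H^{-1}\sum_kY_k\one\{b_k\in A_i\})_i$ satisfies a large deviation principle with good rate function
\[
I_0(y)=\sup_{v_i>0}\Big[\sum_iy_i(1-v_i)-\log\sum_i\varphi_iv_i^{-\alpha}\Big].
\]
For a probability vector $x$, let $\mu^x$ have density $\sum_ix_i\varphi\one_{A_i}/\varphi_i$. H\"older's inequality gives the sharp bound
\[
-\log\sum_i\varphi_iv_i^{-\alpha}\le\alpha\log\sum_ix_iv_i+I(\mu^x).
\]
Therefore $I_0(sx)=s-\alpha+\alpha\log(\alpha/s)+I(\mu^x)$ for $s>0$, and $I_0(0)=\infty$. By the contraction principle, $x(\mu_w)=(\mu_w(A_i))_i$ has rate function $I(\mu^x)$.

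For every $\mu$ we have $I(\mu^{x(\mu)})\le I(\mu)$. Also $\Phi(\mu^{x(\mu)})\to\Phi(\mu)$ uniformly as the mesh tends to zero. Varadhan's lemma now gives (\ref{lap}).

If $H/n\to\gamma$, Lemma \ref{Llik}(b) gives $L=-HK/\gamma+o_\PP(H)$ uniformly. Apply (\ref{lap}) to $K/\gamma$, and to $K/\gamma$ plus a nonnegative bump at $\mu_\gamma$. The second minimum is strictly larger. So the posterior mass outside the support of the bump tends to zero. This proves $\mu_w\to\mu_\gamma$ and $\E K(\bar\mu_n)\to\mathcal G(\gamma)$.

This limit holds along every such sequence, so $\mathcal G$ is continuous on $(0,\infty]$ by a diagonal argument. Theorem \ref{T1} with $H=\lceil\gamma n\rceil$ gives
\[
\mathcal G(\gamma)=\gamma\min\{\alpha/2,M/4\}+O(\gamma/\log(1/\gamma))\qquad(\gamma\to0).
\]
The last assertion follows along each subsequence on which $H/n$ converges in $[0,\infty]$. When the limit is zero, we use Theorem \ref{T1}. \qed

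\section{Condensation of The Weights}

This section proves Theorem \ref{T3}, so $\sigma>0$ and $H\to\infty$. Suppose that $H/n\to\gamma\in(0,\infty]$ along a subsequence. Then $\mu_w\to\mu_\gamma$, which has a nonzero absolutely continuous part. So emptying fails, and $\Lambda_n\ge c\ep$ does not tend to zero either. We may therefore assume $\ep\to0$.

\subsection{Limit law of a typical component}

Let $\nu_n=H^{-1}\sum_k\delta_{(a_k/\eta,\,b_k)}$, a measure in the variables $(\tau,b)\in[0,\infty)\times B$.

\begin{lemma}\label{Lmf}
$\Psi$ has a unique minimizer $h^*$ on $\mathcal C$. In probability,
\[
u/\ep\to h^*,\qquad\nu_n\to\nu:=Z^{-1}\tau^{\alpha-1}e^{-\tau f(b)}\varphi(b)\,d\tau\,db .
\]
Moreover, for all $h'\in\mathcal C$ and $\delta>0$,
\begin{equation}\label{var}
\langle h^*,h'\rangle\ge\int\tau f_{h'}\,d\nu,\qquad
\frac1\ep\int_{\rho\le\delta}f\,d\mu\le\alpha\,\nu(\rho\le\delta)+o_\PP(1).
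\end{equation}
\end{lemma}
\begin{proof}
\emph{Tightness.} The sets $\{|h|\le RV\}$ are compact in $L^2(q)$. So $u/\ep$ is tight by Lemmas \ref{Lid} and \ref{Lvir}. Also
\[
\nu_n(\tau>R)\le N_\delta/H+C\norm u/(R\delta^2\ep),
\]
so $\nu_n$ is tight by Lemma \ref{Lcount}(a). Let $(h,\tilde\nu)$ be a subsequential limit in law of $(u/\ep,\nu_n)$.

\emph{Form of $\tilde\nu$.} Put $W_h=\tau^{\alpha-1}e^{-\tau f_h(b)}\varphi(b)\,d\tau\,db$. Write $\mu=(1-a_1)\mu^-+a_1\delta_{b_1}$, and let $u^-$ and $\nu_n^-$ be built from $\mu^-$. Given $X^n$ and $\mu^-$, the density of $(\tau_1,b_1)=(a_1/\eta,b_1)$ is proportional to
\[
\tau^{\alpha-1}(1-\eta\tau)^{\alpha(H-1)-1}\varphi(b)\,e^{L(\mu)-L(\mu^-)}.
\]
Suppose that $\tau$ and $\norm{u^-}/\ep$ are bounded and $\xi\le H^{1/4}$. Then $\norm{u-u^-}=O(\eta)=o(\ep)$. By (\ref{conc}) and Lemma \ref{Llik}(c), the exponent is $-\tau f_{u^-/\ep}(b)+o(1)$ uniformly. Also $H\eta\to0$. So on bounded sets the conditional law is a bounded multiple of $(1+o(1))W_{u^-/\ep}$.

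Let $g_1,g_2$ be continuous with compact support. Let $\Phi$ be bounded and Lipschitz, and vanish when its first argument has large norm. It follows that
\[
\E\Big[\Phi(u^-/\ep,\nu_n^-)\big\{g_1(\tau_1,b_1)W_{u^-/\ep}(g_2)-g_2(\tau_1,b_1)W_{u^-/\ep}(g_1)\big\}\Big]\to0 .
\]
Only bounded $\tau_1$ contribute, so we may drop the superscripts. Exchangeability then replaces $g_i(\tau_1,b_1)$ by $\nu_n(g_i)$. Hence $\tilde\nu(g_1)W_h(g_2)=\tilde\nu(g_2)W_h(g_1)$ almost surely.

Thus the probability measure $\tilde\nu$ is proportional to $W_h$. This forces $f_h\ge0$ and $\int f_h^{-\alpha}\varphi<\infty$. Since $\sum_ja_j^*f_h(b_j^*)=\langle h,1\rangle=0$, we get $h\in\mathcal C$.

\emph{Identification of $h$.} For every $h'\in\mathcal C$ we have $\langle u/\ep,h'\rangle=\int\tau f_{h'}\,d\nu_n$. Let $P_h$ be the probability measure proportional to $f_h^{-\alpha}\varphi$. By Skorokhod's representation and Fatou's lemma, almost surely
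\[
\langle h,h'\rangle\ge\int\tau f_{h'}\,d\tilde\nu=\alpha\int\frac{f_{h'}}{f_h}\,dP_h\qquad\text{for all }h'\in\mathcal C .
\]
Taking $h'=h$ gives $\norm h^2\ge\alpha$. On the other hand, Lemmas \ref{Llik} and \ref{Lvir}, the third moment in Lemma \ref{Lcr}, and (\ref{ET}) give $\E\norm{u/\ep}^2=\E T/H+o(1)\to\alpha$. So $\norm h^2=\alpha$ almost surely. By Jensen's inequality,
\[
\log\int\Big(\frac{f_{h'}}{f_h}\Big)^{-\alpha}dP_h\ge\alpha-\alpha\int\frac{f_{h'}}{f_h}\,dP_h\ge\alpha-\langle h,h'\rangle .
\]
This says that $\Psi(h')-\Psi(h)\ge\norm{h'-h}^2/2$. So $h$ is the unique minimizer and is not random. Both convergences and the first part of (\ref{var}) follow.

Finally, $\int\tau f\,d\nu_n=\langle u/\ep,h^*\rangle\to\alpha$, while $\int_{\rho>\delta}\tau f\,d\nu_n\ge\alpha\nu(\rho>\delta)-o_\PP(1)$. Subtraction gives the second part.
\end{proof}

\begin{lemma}\label{Lnd}
Condition \ref{C} holds if $\sigma\le3/4$ or $r=1$.
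\end{lemma}
\begin{proof}
Suppose that $Q_je=0$ for a unit vector $e$, and write $b-b_j^*=te+y$ with $y\perp e$. Since $f\ge0$, its third derivative along $e$ vanishes at $b_j^*$. So $f\le C(|y|^2+t^4)$ locally. By (\ref{var}) with $f_{h'}=\prod_i|b-b_i^*|^2$, the integral $\int\rho^2f^{-\alpha-1}db$ is finite. The region $|y|\le t^2$ contributes at least $c\int_0^ct^{4\sigma-4}dt$ to it. Hence $\sigma>3/4$.

If $r=1$, then $\langle\psi_b,\psi_{b'}\rangle=\exp\sum_m(b_m-b_{1m}^*)(b'_m-b_{1m}^*)/b_{1m}^*$. For $e\ne0$, take $h'=\partial_e^2\psi_b|_{b=b_1^*}$. Then $f_{h'}=(\sum_me_m(b_m-b_{1m}^*)/b_{1m}^*)^2$, so $h'\in\mathcal C$. By (\ref{var}), $e^\top Q_1e=\langle h^*,h'\rangle>0$.
\end{proof}

\subsection{The threshold}

Call a measure $\tilde\mu$ \emph{$\zeta$-typical} if $\norm{u_{\tilde\mu}/\ep-h^*}+\xi/\sqrt H\le\zeta$, where $\zeta\le1$. For such a measure, Lemma \ref{Llik}(c) gives
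\begin{equation}\label{typ}
\norm{\eta D_{\tilde\mu}+f}_{C^2}\le C(\zeta+\ep).
\end{equation}
By (\ref{Del}), $|\Delta|\le C$ whenever $\mu^\circ$ is $\zeta$-typical and $\omega=O(\eta)$. Fix $\delta\le\delta_0$ and let $U_j$ be the ball of radius $\delta$ about $b_j^*$. Then $\mu(U_j)\to a_j^*$ in probability. Put
\[
\Sigma_j(x)=\sum_{k\ne l}a_ka_l\,\one\{b_k,b_l\in U_j,\ a_k\le x\}.
\]

\begin{lemma}\label{Lsm}
Fix $x\in(0,1]$.
\begin{enumerate}
\item[(a)] $\E\Sigma_j(1)\ge c_{x,\delta}\Lambda_n\big\{\PP(a_l\ge x\text{ and }b_l\in U_j\text{ for some }l)-o(1)\big\}$.
\item[(b)] Under Condition \ref{C}, if $\delta$ is small, there are events $\Omega_n$ with $\PP(\Omega_n)\to1$ such that, for large $n$,
\[
\E[\one_{\Omega_n}\Sigma_j(x)]\le C\Big(\ep+H\eta^\sigma\int_\eta^xa^{-\sigma}da\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider the $\FF$-event that $\mu^\circ$ is $1$-typical, $|\bar b-b_j^*|\le\delta/2$ and $s\ge x$. On it, the integral of (\ref{pair}) over $\{a_1\le\eta\}$ is at most $C_x\eta^\alpha$. On the set
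\[
\eta\le a_1\le x/2,\qquad|z|<(\delta/2)\sqrt{\eta/a_1},
\]
we have $b_1,b_2\in U_j$ and $\omega\le\eta$. The integral of $a_1a_2$ times (\ref{pair}) over this set is at least
\[
c_{x,\delta}\int_\eta^{x/2}a^\alpha(\eta/a)^{M/2}da\ge c_{x,\delta}\,\eta^\alpha\Lambda_n/H .
\]
So, on the $\FF$-event,
\[
\E[a_1a_2\one\{b_1,b_2\in U_j\}\mid\FF]\ge c_{x,\delta}\frac{\Lambda_n}H\,\PP(a_1\le\eta\mid\FF).
\]
With probability tending to one, at least $cH$ components have weight at most $\eta$, by Lemma \ref{Lmf}. Also with probability tending to one, every pair $(k,l)$ with $a_k\le\eta$, $a_l\ge x$ and $b_l\in U_j$ satisfies its $\FF$-event, by Lemma \ref{Lid} and (\ref{Del}). Summing over ordered pairs proves (a).

(b) By (\ref{conc}), (\ref{tay}) and (\ref{typ}), we can fix small $\zeta$ and $\delta$ such that $\Delta\le-c\omega/\eta$ whenever $\mu^\circ$ is $\zeta$-typical and $b_1,b_2\in U_j$. Let $\Omega_n$ be the event that $\mu^\circ$ is $\zeta$-typical for every pair in $U_j$. Each such pair has $\omega\le\int_{U_j}\rho^2d\mu\le C\int_{U_j}f\,d\mu$. After decreasing $\delta$, (\ref{Del}) and Lemma \ref{Lmf} give $\PP(\Omega_n)\to1$.

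Suppose that $\mu^\circ$ is $\zeta$-typical and $\bar b\in U_j$. The total integral of (\ref{pair}) is at least $c\min\{1,\eta/s\}^\alpha$, as we see from the set $\{a_1\le\eta,\ |z|\le\delta_0\}$. Now integrate $a_1a_2\one\{b_1,b_2\in U_j,\ a_1\le x\}$ against (\ref{pair}), first in $z$. With $a=\min\{a_1,a_2\}$, the result is at most
\[
Cs^{1-\alpha}\int_0^{\min\{x,s\}}a^\alpha\min\{1,\eta/a\}^{M/2}\,da .
\]
Whether $s\ge\eta$ or $s<\eta$, the ratio is at most $Cs(\eta+\eta^\sigma\int_\eta^xa^{-\sigma}da)$. Sum over pairs and use $\E s=2/H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3} (i) and (ii)]
Suppose that emptying holds. With probability tending to one, each $U_j$ then contains exactly one of the $r$ heaviest components, and its weight tends to $a_j^*$. So $\E\Sigma_j(1)\to0$. Lemma \ref{Lsm}(a) with $x=a_j^*/2$ gives $\Lambda_n\to0$.

Conversely, assume Condition \ref{C} and $\Lambda_n\to0$. Then $\Sigma_j(1)\to0$ in probability by Lemma \ref{Lsm}(b). The largest weight in $U_j$ is at least $(\mu(U_j)^2-\Sigma_j(1))/\mu(U_j)$, which tends to $a_j^*$. So emptying holds.

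Part (ii) follows from Lemma \ref{Lsm}(a), since $\Sigma_j(1)\le1$ and $\mu(\bigcup_jU_j)\to1$.
\end{proof}

\subsection{The critical size}

We now prove Theorem \ref{T3}(iii). We derive a balance equation between splitting and merging, and then solve it. Balance equations of this kind were studied for Poisson--Dirichlet laws in \cite{MZZ}. Fix $j$, and write $a^*=a_j^*$ and $\kappa=\kappa_j$.

Since $\mu(\bigcup_iU_i)\to1$, it suffices to consider the ranked weights in $U_j$. They lie in a compact space for the product topology. Let $(P_i)$ be a subsequential limit in law. The total weight of the components in $U_j$ with $a_k\le x$ is at most $\Sigma_j(x)/(\mu(U_j)-x)$ for small $x$. The bound in Lemma \ref{Lsm}(b) is $Cx^{1-\sigma}+o(1)$. Letting $x\to0$, we get $\sum_iP_i=a^*$ almost surely.

Let $\pi_k$ be the factorial moment measures of the positive $P_i$:
\[
\int F\,d\pi_k=\E\sum_{i_1,\dots,i_k\text{ distinct}}F(P_{i_1},\dots,P_{i_k}).
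\]
They determine the law of $(P_i)$, because at most $1/x$ points exceed $x$.

\begin{lemma}\label{Lbal}
For $k\ge2$ and $F\ge0$ on $(0,\infty)^k$, we have $\int F\,d\pi_k=\kappa\int\tilde F\,d\pi_{k-1}$, where
\[
\tilde F(s,x_3,\dots,x_k)=s^{-\sigma}\int_0^1\frac{F(ts,(1-t)s,x_3,\dots,x_k)}{(t(1-t))^{1+\sigma}}\,dt .
\]
\end{lemma}
\begin{proof}
We may assume that $F$ is continuous, with compact support in $[x,\infty)^k$ for some $x>0$. Put $\delta_n=\ep^{1/4}$. By Lemma \ref{Lmf} and Condition \ref{C}, there are $\zeta_n\to0$ with $\zeta_n\ge1/H$ such that the event
\[
\Omega_n'=\Big\{\mu\text{ is $\zeta_n$-typical and }\int_{\rho\le\delta_n}\rho^2d\mu\le\zeta_n\ep\Big\}
\]
has probability tending to one. On $\Omega_n'$, every component of weight at least $x$ is within $O_x(\sqrt\ep)$ of a true point.

Let $\mathcal A$ be the $\FF$-event that $\mu^\circ$ is $C_2\zeta_n$-typical, $|\bar b-b_j^*|\le\delta_n$ and $s\ge x$. Suppose that $\Omega_n'$ holds, $b_2\in U_j$ and $a_2\ge x$. If $C_2$ and $n$ are large, (\ref{Del}) shows that $\mathcal A$ holds in each of two cases: when $a_1\le\eta$, and when $a_1\ge x$ and $b_1\in U_j$. In the second case also $|z|\le\delta_n$. We compute two integrals of (\ref{pair}), uniformly on $\mathcal A$.

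First fix $t$ with $a_1,a_2\ge x$, and integrate over $|z|\le\delta_n$. By (\ref{conc}), (\ref{tay}) and (\ref{typ}),
\[
\Delta\le-(1+o(1))\,\frac{st(1-t)}{2\eta}\,z^\top Q_jz .
\]
The reverse inequality holds on $|z|\le R\sqrt\eta$ for each fixed $R$, since there $\mu$ is also $o(1)$-typical. So the integral is
\[
(1+o(1))\,\frac{\varphi(b_j^*)^2}{\sqrt{\det Q_j}}\Big(\frac{2\pi\eta}s\Big)^{M/2}(t(1-t))^{-1-\sigma}.
\]

Next integrate over $a_1=\eta\tau\le\eta$ and all $z$. Here $b_2\to b_j^*$, the point $b_1$ ranges over $B$, and $dz=(1+o(1))\,db_1$. Both $f$ and $\nabla f$ vanish at $b_j^*$, and $a_2|b_2-\bar b|=O(\eta)$. Thus (\ref{conc}) and (\ref{typ}) give $\Delta=-\tau f(b_1)+o(1)$. So the integral is
\[
(1+o(1))\,\varphi(b_j^*)(\eta/s)^\alpha Z\,\nu(\tau\le1).
\]

Let $\sum'$ run over distinct $i_3,\dots,i_k\ge3$ with $b_{i_3},\dots,b_{i_k}\in U_j$. Taking the ratio of the two integrals, and using $H\eta^\sigma\to\Lambda$, we obtain
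\begin{align*}
&\E\Big[\one_{\mathcal A}\one\{|z|\le\delta_n\}{\sum}'F(a_1,a_2,a_{i_3},\dots)\Big]\\
&\qquad=\frac{\kappa+o(1)}{H\,\nu(\tau\le1)}\,\E\Big[\one_{\mathcal A}\one\{a_1\le\eta\}{\sum}'\tilde F(s,a_{i_3},\dots)\Big].
\end{align*}
Sum this over all ordered pairs in place of $(1,2)$. The sum on the left is bounded, and so is $1/H$ times the sum on the right. We may therefore restrict both to $\Omega_n'$.

On $\Omega_n'$, the left sum is the sum of $F$ over all tuples of distinct components in $U_j$. The right sum, divided by $H$, is $\nu_n(\tau\le1)$ times the corresponding sum of $\tilde F$, up to $o(1)$. Since $\nu_n(\tau\le1)\to\nu(\tau\le1)$, the lemma follows in the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3} (iii)]
Since $\sum P_i=a^*$, for every $g\ge0$ we have
\[
\int g(x_1)x_2\,d\pi_2=\int g(x)(a^*-x)\,d\pi_1 .
\]
Let $\vartheta$ be the image of $x^{1+\sigma}\pi_1(dx)$ under $y=a^*-x$. It is a finite measure on $[0,a^*)$. Put $k_0(y)=\kappa y^{-\sigma}$ for $y>0$. By Lemma \ref{Lbal}, the last display becomes
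\[
y\,\vartheta(dy)=(k_0*\vartheta)(y)\,dy\qquad\text{on }[0,a^*).
\]
Let $\vartheta_0$ be the density of the sum of the unconditioned Poisson process. Its Laplace transform is $\hat\vartheta_0(p)=\exp(-\kappa\Gamma(1-\sigma)p^\sigma/\sigma)$. Thus $\hat\vartheta_0'=-\hat k_0\hat\vartheta_0$, that is, $y\vartheta_0=k_0*\vartheta_0$. For $\vartheta$ we get
\[
\hat\vartheta'(p)+\hat k_0(p)\hat\vartheta(p)=\int_{a^*}^\infty e^{-py}(k_0*\vartheta)(y)\,dy=O(e^{-pa^*})\qquad(p\to\infty).
\]
Since $\sigma<1$, it follows that $(\hat\vartheta/\hat\vartheta_0)'=O(e^{-pa})$ for every $a<a^*$. So there is a constant $c_0$ such that the signed measure $\vartheta_1=\vartheta-c_0\vartheta_0$ has $\hat\vartheta_1(p)=O(e^{-pa})$ for every $a<a^*$. If $x<a^*$ is not an atom of $\vartheta_1$, then
\[
\vartheta_1([0,x])=\lim_{p\to\infty}\int\big(1-e^{-e^{p(x-y)}}\big)\vartheta_1(dy)
=\lim_{p\to\infty}\sum_{i\ge1}\frac{(-1)^{i-1}}{i!}e^{ipx}\hat\vartheta_1(ip)=0 .
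\]
Hence $\vartheta=c_0\vartheta_0$ on $[0,a^*)$. The normalization $\int x\,d\pi_1=a^*$ gives $c_0=\kappa/\vartheta_0(a^*)$. By Lemma \ref{Lbal} and induction, $\pi_k$ has density
\[
\kappa^k\prod_{i=1}^kx_i^{-1-\sigma}\ \frac{\vartheta_0(a^*-x_1-\dots-x_k)}{\vartheta_0(a^*)} .
\]
By the Palm formula, these are the factorial moment densities of the Poisson process conditioned on having sum $a^*$ \cite{P}. So every subsequential limit has the stated law.
\end{proof}

\section{Conclusion}

We determined the Bayesian generalization error of a Poisson mixture for every growth rate of the number of components. The RLCT gives the exact leading term throughout $H=o(n)$, and the curve $\mathcal G(H/n)$ continues it to larger models. When $0<\sigma\le1$, emptying breaks down much earlier than the law $\lambda_H/n$. Accurate prediction therefore does not justify reading the true components off the largest weights.

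Theorems \ref{T1} and \ref{T2}, and the failure of emptying beyond the threshold, need no extra condition. Emptying below the threshold and the critical law use Condition \ref{C}. We have not decided whether this condition always holds when $r>1$ and $\sigma>3/4$.

\end{document}
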